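# Manifold Identification by Inexact Successive Quadratic Approximation Without Uniform Bounds on the Quadratic Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee proved that unit steps of inexact successive quadratic approximation (ISQA) identify the active manifold of a partly smooth regularizer near a nondegenerate point, provided that the model matrices are uniformly bounded and uniformly positive definite. We give an identification theorem that contains this result and needs neither uniform bound.

For convex problems with a bounded solution set and step sizes bounded away from zero, we then determine exactly how fast the matrices may grow while all late unit steps are guaranteed to land on the manifold. For growth $t^a$, the condition is $a\le 1/2$ without a sharpness assumption, and $a<1/(2-2\theta)$ under sharpness of exponent $\theta\in(0,1/2]$.

Linear growth, the usual a priori bound for BFGS matrices, is thus too fast in general. Nevertheless, under a residual stopping test, we show that a damped BFGS update with a modified secant pair after backtracking takes a positive fraction of unit steps and identifies the manifold on all such problems. For losses $h(Ax)$ with $\nabla^2h$ positive definite and locally Lipschitz, and under quadratic growth, standard damped BFGS eventually takes only unit steps. It converges R-superlinearly if the relative subproblem tolerances vanish, even when the solutions are not isolated. All identification results assume nondegeneracy.

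**Keywords** Manifold identification · Partial smoothness · Inexact method · Proximal quasi-Newton method · Superlinear convergence

## 1 Introduction

We study the regularized problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\Psi(x),\tag{1}$$

in which $\nabla f$ is $L$-Lipschitz, $\Psi$ is proper, closed and convex, and the set $\Omega$ of minimizers is nonempty. At an iterate $x^t$, ISQA chooses a symmetric matrix $H_t\succeq0$, computes an approximate minimizer $p^t$ of

$$Q_t(p):=\langle\nabla f(x^t),p\rangle+\tfrac12\langle p,H_tp\rangle+\Psi(x^t+p)-\Psi(x^t),\tag{2}$$

and moves along $p^t$ with a step size $\alpha_t$.

Suppose that $\Psi$ is partly smooth relative to a manifold $\mathcal M$ at a nondegenerate point $x^*$. Lee [8, Theorem 2] (Theorem 3 in the accompanying talk) showed that common solvers for (2) give $x^{t+1}\in\mathcal M$, even at low relative accuracy. That theorem requires $x^t$ near $x^*$, $|\inf Q_t|$ small, $\alpha_t=1$, and constants $m,M>0$ with

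$$mI\preceq H_t\preceq MI\qquad\text{for all }t.\tag{3}$$

Condition (3) is restrictive for the main members of the ISQA family. Without strong convexity, Hessians can be singular, and the standard a priori estimate for BFGS matrices is only $\|H_t\|=O(t)$. The condition also cannot simply be deleted.

**Example 1.** The function $u^2/32+v^2/2+|w|/8$ has the unique nondegenerate minimizer $0$, with active manifold $\{w=0\}$. There are matrices $\frac12I\preceq H_t\preceq(t+1)I$ for which ISQA, with exact subproblem solutions and unit steps, converges to $0$ and leaves the manifold infinitely often. This is an instance of the construction in Theorem 2.

We prove the following.

- Theorem 1 is a one-step identification result for positive semidefinite $H_t$ without a uniform bound. It contains Lee's theorem.
- Theorem 2 gives a necessary and sufficient condition on a nondecreasing bound for $\|H_t\|$ to guarantee identification at all late unit steps. It covers convex problems with bounded $\Omega$ and $\inf_t\alpha_t>0$.
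- Theorem 3 shows that a modified damped BFGS update achieves identification from any starting point on convex problems with bounded $\Omega$. It uses a residual stopping test and assumes nothing about sharpness, step sizes, or eigenvalue bounds.
- Theorem 4 treats standard damped BFGS for a class of losses $h(Ax)$ under quadratic growth. There $\alpha_t=1$ becomes a conclusion, and vanishing tolerances give R-superlinear convergence without strong convexity.

The identification statements in Theorems 2–4 assume that the cluster points of the iterates are nondegenerate.

### 1.1 Related Work

Partial smoothness was introduced by Lewis [12], and its link to identification is due to Hare and Lewis [7]. Later work covers forward-backward methods [13], inexact proximal gradient methods [2], and degenerate problems [3, 17]. The closest result is that of [8], and our proof of Theorem 1 is its residual argument with different estimates. The main new work is in Theorems 2–4.

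Growing model Hessians are classical in trust-region theory, where Powell [16] obtained global convergence under linear growth. We are not aware of an earlier growth threshold for identification.

Superlinear convergence of proximal quasi-Newton methods is proved in [11] under strong convexity, (3), and a Dennis–Moré condition. Zhou and Dai [21] treat separable polyhedral regularizers. They obtain identification under strict complementarity and a nonsingular reduced Hessian, and superlinear convergence under an additional directional Dennis–Moré condition. The superlinear results for nonisolated solutions in [8, 10, 20] use the true Hessian.

Our BFGS analysis builds on the trace and determinant estimates of Powell [14] and of Byrd and Nocedal [1] for smooth problems. The damping is Powell's [15], and the function-value scaling is Yuan's [19]. Lemma 4 extends to damped updates the observation, going back to Fletcher [5] and also used in [18], that BFGS moves relative eigenvalues toward one.

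### 1.2 Outline

Section 2 fixes the framework. Section 3 proves the general identification theorem and the growth threshold. Section 4 treats BFGS matrices, and Section 5 concludes.

## 2 Preliminaries

Let $F^*=\min F$. We write

$$\delta_t:=F(x^t)-F^*,\qquad d_t:=\operatorname{dist}(x^t,\Omega),\qquad z^t:=x^t+p^t,$$

$$q_t:=-Q_t(p^t),\qquad b_t:=\langle p^t,H_tp^t\rangle,\qquad Q_t^*:=\inf Q_t,$$

$$E_t(s):=f(x^t+s)-f(x^t)-\langle\nabla f(x^t),s\rangle .$$

The symbol $M_t$ denotes a number with $M_t\ge\max\{1,\|H_t\|\}$.

By the *convex setting* we mean that $f$ is convex and $\Omega$ is bounded. The level sets of $F$ are then compact, so $\delta_t\to0$ implies $d_t\to0$. Moreover,

$$\|\nabla f(x)-\nabla f(x')\|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle.\tag{4}$$

By (4) and the monotonicity of $\partial\Psi$, the gradient $\nabla f$ is constant on $\Omega$. In this setting $e^t$ denotes the vector from $x^t$ to its projection onto $\Omega$.

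We call $F$ *$\theta$-sharp*, for $\theta\in(0,1/2]$, if there are $\zeta,\xi>0$ such that

$$\zeta\operatorname{dist}(x,\Omega)\le(F(x)-F^*)^\theta\quad\text{whenever }F(x)-F^*\le\xi.$$

The case $\theta=1/2$ is quadratic growth. By convention, every $F$ is $0$-sharp.

### 2.1 Algorithmic Framework

**Algorithm 1 (ISQA).** Choose $x^0\in\operatorname{dom}\Psi$ and $\gamma,\beta\in(0,1)$. For $t=0,1,\dots$:

1. Choose $H_t\succeq0$ and an approximate minimizer $p^t$ of (2) with $q_t>0$.
2. Let $\alpha_t$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $F(x^t+\alpha p^t)\le F(x^t)-\gamma\alpha q_t$.
3. Set $x^{t+1}=x^t+\alpha_tp^t$.

The method stops if $x^t$ is stationary, and we consider infinite runs. Convexity of $\Psi$ gives

$$F(x^t+\alpha p^t)-F(x^t)\le E_t(\alpha p^t)-\alpha\left(q_t+\tfrac12b_t\right),\qquad\alpha\in[0,1],\tag{5}$$

with equality at $\alpha=1$. Since $E_t(s)\le L\|s\|^2/2$, the line search terminates. If $H_t\succeq mI$, then $\alpha_t\ge\beta\min\{1,m/L\}$, however large $H_t$ is.

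The relative accuracy condition of [8, 9] asks, for a fixed $\eta\in[0,1)$, that

$$Q_t^*>-\infty\quad\text{and}\quad q_t\ge(1-\eta)|Q_t^*|.\tag{6}$$

Our condition for identification is

$$b_t\le\kappa_0q_t\quad\text{and}\quad\operatorname{dist}(0,\partial Q_t(p^t))\le\chi(M_tq_t),\tag{7}$$

where $\kappa_0$ is a constant and $\chi$ is nondecreasing with $\chi(s)\to0$ as $s\downarrow0$. The first half of (7) follows from (6) with $\kappa_0=8/(1-\eta)$, because $Q_t^*\le Q_t(p^t/2)\le-q_t/2-b_t/8$.

### 2.2 Basic Properties

**Definition 1.** The function $\Psi$ is *partly smooth* at $x^*$ relative to $\mathcal M\ni x^*$ if $\partial\Psi(x^*)\neq\emptyset$ and the following hold.

1. Near $x^*$, the set $\mathcal M$ is a $C^2$ manifold on which $\Psi$ is $C^2$.
2. The affine hull of $\partial\Psi(x^*)$ is a translate of the normal space of $\mathcal M$ at $x^*$.
3. The restriction of $\partial\Psi$ to $\mathcal M$ is continuous at $x^*$.

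If also $-\nabla f(x^*)\in\operatorname{relint}\partial\Psi(x^*)$, we say that $x^*$ is *nondegenerate for $\mathcal M$*.

The next lemma is the neighborhood form of [8, Lemma 2]; see also [7, Theorem 5.3].

**Lemma 1.** If $x^*$ is nondegenerate for $\mathcal M$, there is $\epsilon_0>0$ such that $z\in\mathcal M$ whenever $\|z-x^*\|\le\epsilon_0$ and $\operatorname{dist}(-\nabla f(x^*),\partial\Psi(z))\le\epsilon_0$.

Our global identification results assume that

$$\text{every cluster point of }\{x^t\}\text{ is nondegenerate for }\mathcal M.\tag{8}$$

For a convergent sequence, this is the assumption of [8] at its limit.

We also need a standard rate estimate. The use of $d_t\to0$ to obtain a little-$o$ rate is in the spirit of [6].

**Lemma 2.** In the convex setting, let $w_t\ge0$ satisfy $W_t:=\sum_{j<t}w_j\to\infty$. Suppose that for some $c>0$ and all $t$,

$$\delta_t-\delta_{t+1}\ge c\,w_t\,\delta_t\min\{1,\delta_t/d_t^2\}.$$

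Then $\delta_t=o(1/W_t)$. If $F$ is $\theta$-sharp, then $\delta_t=O(W_t^{-1/(1-2\theta)})$ for $0<\theta<1/2$, and $\delta_t=O(\exp(-c'W_t))$ with some $c'>0$ for $\theta=1/2$.

*Proof.* We have

$$\delta_{t+1}^{-1}-\delta_t^{-1}\ge(\delta_t-\delta_{t+1})/\delta_t^2\ge c\,w_t\min\{\delta_t^{-1},d_t^{-2}\}.$$

Since $\delta_t$ and $d_t$ are bounded, summation gives $\delta_t\to0$, and hence $d_t\to0$. The minimum on the right therefore tends to infinity, and a second summation gives $W_t\delta_t\to0$.

Under sharpness, put $k=1-2\theta$. For large $t$ we have $\delta_{t+1}\le\delta_t(1-c'w_t\delta_t^k)$, which settles $k=0$. For $k>0$, the inequality $(1-x)^{-k}\ge1+kx$ gives $\delta_{t+1}^{-k}\ge\delta_t^{-k}+kc'w_t$, and we sum again. ∎

## 3 Manifold Identification Without Uniform Bounds

Our first theorem does not need $f$ to be convex.

**Theorem 1.** Let $x^*$ be nondegenerate for $\mathcal M$, and run Algorithm 1 with $H_t\succeq0$ and (7). There is $\epsilon>0$, depending only on the problem, $x^*$, $\kappa_0$ and $\chi$, such that

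$$\|z^t-x^*\|\le\epsilon,\qquad\|\nabla f(x^t)-\nabla f(x^*)\|\le\epsilon,\qquad M_tq_t\le\epsilon$$

imply $z^t\in\mathcal M$. In particular, they imply $x^{t+1}\in\mathcal M$ if $\alpha_t=1$.

*Proof.* Let $r$ be the least-norm element of $\partial Q_t(p^t)$. Then $v:=r-\nabla f(x^t)-H_tp^t\in\partial\Psi(z^t)$. Since $H_t\succeq0$, we have $\|H_tp^t\|^2\le M_tb_t\le\kappa_0M_tq_t$. Hence

$$\|v+\nabla f(x^*)\|\le\chi(\epsilon)+\epsilon+\sqrt{\kappa_0\epsilon}.$$

Lemma 1 applies once $\epsilon$ is small. ∎

Two classes of solvers satisfy (7) whenever they satisfy (6).

**Solvers that end with a proximal gradient step.** Suppose that $p^t$ is obtained from some $\tilde p$ with $Q_t(\tilde p)\le0$ by one proximal gradient step on $Q_t$ with step size $1/M_t$. Then

$$(M_tI-H_t)(\tilde p-p^t)\in\partial Q_t(p^t),\qquad\tfrac12M_t\|\tilde p-p^t\|^2\le Q_t(\tilde p)-Q_t(p^t)\le q_t.$$

Thus (7) holds with $\chi(s)=\sqrt{2s}$.

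**The solvers of [8].** Assume (3), and let $p^{t*}$ minimize $Q_t$. The condition in [8] is that $z^t$ is a scaled proximal step from a point $\tilde y$ with an error $\tilde s$:

$$0\in\partial\Psi(z^t)+\Lambda_t(z^t-\tilde y)+\nabla f(x^t)+H_t(\tilde y-x^t)+\tilde s.$$

Here the matrices $\Lambda_t\succ0$ are bounded, and

$$\|\tilde y-x^t-p^{t*}\|\le\eta_1|Q_t^*|^\nu,\qquad\|\tilde s\|\le R(\|\tilde y-x^t-p^{t*}\|),$$

for constants $\eta_1\ge0$, $\nu>0$ and a continuous increasing $R$ with $R(0)=0$. It follows that $(H_t-\Lambda_t)(z^t-\tilde y)-\tilde s\in\partial Q_t(p^t)$. Strong convexity of $Q_t$ gives

$$\|z^t-\tilde y\|\le\sqrt{2|Q_t^*|/m}+\eta_1|Q_t^*|^\nu.$$

By (6), condition (7) therefore holds with $M_t=\max\{1,M\}$. Also $\|p^t\|^2\le\kappa_0q_t/m$ and $q_t\le|Q_t^*|$. So the three inequalities in Theorem 1 hold when $\|x^t-x^*\|$ and $|Q_t^*|$ are small, and Theorem 1 contains [8, Theorem 2].

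**Corollary 1.** In the convex setting, assume (7), (8) and $M_t\delta_t\to0$. Then $x^{t+1}\in\mathcal M$ for all large $t$ with $\alpha_t=1$.

*Proof.* Otherwise there is a subsequence of unit steps along which $z^t=x^{t+1}\notin\mathcal M$ and $z^t\to x^*\in\Omega$. Along it, $M_tq_t\le M_t\delta_t/\gamma\to0$. Also $\nabla f(x^t)\to\nabla f(x^*)$, because $d_t\to0$ and $\nabla f$ is constant on $\Omega$. This contradicts Theorem 1. ∎

### 3.1 Admissible Growth of the Quadratic Term

Fix a nondecreasing sequence $M_t\ge1$ and put $S_t:=\sum_{j<t}1/M_j$. Consider the condition

$$\begin{cases}M_t=O(S_t)&\text{if }\theta=0,\\ M_t^{1-2\theta}=o(S_t)&\text{if }0<\theta<1/2,\\ \log M_t=o(S_t)&\text{if }\theta=1/2.\end{cases}\tag{9}$$

For $M_t=(t+1)^a$, it reads $a\le1/2$ when $\theta=0$, and $a<1/(2-2\theta)$ when $\theta\in(0,1/2]$.

**Theorem 2.** Let $\theta\in[0,1/2]$.

(i) Suppose that (9) holds. In the convex setting with $F$ being $\theta$-sharp, run Algorithm 1 with $0\preceq H_t\preceq M_tI$, (6), (7) and $\inf_t\alpha_t>0$. Then $M_t\delta_t\to0$. Under (8), $x^{t+1}\in\mathcal M$ for all large $t$ with $\alpha_t=1$.

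(ii) Suppose that (9) fails. Then there is a $\theta$-sharp convex problem on $\mathbb R^3$ whose unique minimizer $x^*$ is nondegenerate for a plane $\mathcal M$, with the following property. Some run of Algorithm 1 has $\frac12I\preceq H_t\preceq M_tI$, exact subproblem solutions, $\alpha_t\equiv1$ and $x^t\to x^*$, but $x^t\notin\mathcal M$ for infinitely many $t$.

*Proof of (i).* Condition (9) forces $S_t\to\infty$, since bounded $S_t$ would give $M_t\to\infty$. As in [9], convexity yields

$$Q_t(\lambda e^t)\le-\lambda\delta_t+\tfrac12M_t\lambda^2d_t^2,\qquad\lambda\in[0,1].$$

Taking $\lambda=M_t^{-1}\min\{1,\delta_t/d_t^2\}$ gives $|Q_t^*|\ge\lambda\delta_t/2$. By (6) and the line search, Lemma 2 applies with $w_t=1/M_t$. In each case its rate and (9) give $M_t\delta_t\to0$. Corollary 1 completes the proof.

*Proof of (ii).* Bounded sequences satisfy (9), so $M_t\to\infty$. The run will alternate between descending slowly in a flat coordinate, moving part of the objective gap into a curved coordinate, and using that part to leave the manifold.

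*Step 1: a function on which descent is slow.* We construct an even convex function $\phi$ and a constant $c_0\in(0,1]$ with these properties:

- $\phi'$ is $\frac12$-Lipschitz, and $\phi(0)=0<\phi(u)$ for $u\ne0$.
- If $\theta>0$, then $\phi$ is a positive multiple of $|u|^{1/\theta}$ near $0$.
- (P) For every $T$ and $u_T\in(0,1]$, the recursion $u_{t+1}=u_t-\phi'(u_t)/M_t$, $t\ge T$, satisfies $M_t\phi(u_t)\ge c_0$ for infinitely many $t$.

The first property gives $u_t/2\le u_{t+1}<u_t$ in this recursion.

If $\theta=1/2$, there is $a\in(0,1]$ with $\log M_t\ge aS_t$ for infinitely many $t$. Take $\phi(u)=au^2/16$. Since $1-x\ge\exp(-2x)$ on $[0,1/2]$, at those indices

$$u_t^2\ge u_T^2\exp(-aS_t/2)\ge u_T^2M_t^{-1/2}.$$

Hence (P) holds with $c_0=1$.

If $\theta<1/2$, it suffices to find $t_k\to\infty$ and $\ell_k\to0$, $\ell_k>0$, with

$$\phi'(4\ell_k)S_{t_k}\le\ell_k,\qquad M_{t_k}\phi(\ell_k)\ge c_0.\tag{10}$$

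Indeed, let $t_k>T$ and $4\ell_k<u_T$. If the recursion enters $(0,4\ell_k]$ by time $t_k$, its first point there exceeds $2\ell_k$. From then until time $t_k$ it moves by at most $\phi'(4\ell_k)S_{t_k}\le\ell_k$. Thus $u_{t_k}\ge\ell_k$ in any case, which gives (P).

For $0<\theta<1/2$, choose $a>0$ and $t_k\to\infty$ with $M_{t_k}^{1-2\theta}\ge aS_{t_k}$. Put $\ell_k=M_{t_k}^{-\theta}$ and $\phi'(u)=c\min\{u,1\}^{1/\theta-1}$ for $u\ge0$. Then

$$\phi'(4\ell_k)S_{t_k}\le c\,4^{1/\theta-1}\ell_k/a,\qquad M_{t_k}\phi(\ell_k)=c\theta.$$

Any sufficiently small $c>0$ works, with $c_0=c\theta$.

For $\theta=0$, choose increasing $t_k\ge1$ such that $\ell_k:=\sqrt{S_{t_k}/M_{t_k}}$ satisfies $\ell_{k+1}\le\ell_k/16$. Put $c=1/(8M_0)$, and let $\phi'=c\ell_k/S_{t_k}$ on $[\ell_k/2,4\ell_k]$. Extend $\phi'$ affinely between these intervals and as a constant to the right of all of them, and set $\phi'(0)=0$. Then $\phi'$ is nondecreasing, with slopes at most $4c/S_{t_k}\le1/2$. Moreover,

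$$\phi(\ell_k)\ge\frac{c\ell_k^2}{2S_{t_k}}=\frac{c}{2M_{t_k}},$$

so (10) holds with $c_0=c/2$.

*Step 2: the problem and the available steps.* Let

$$f(u,v,w)=\phi(u)+\tfrac12v^2,\qquad\Psi(u,v,w)=\rho|w|,\qquad\rho=\sqrt{c_0}/8.$$

Then $L=1$, the function $F$ is $\theta$-sharp, and its unique minimizer $0$ is nondegenerate for $\mathcal M=\{w=0\}$.

Suppose that $p\ne0$ and $y\in-\nabla f(x^t)-\partial\Psi(x^t+p)$ satisfy

$$\|y\|^2/M_t+\tfrac12\|p\|^2\le\langle y,p\rangle.\tag{11}$$

Then $N:=\langle y-p/2,p\rangle\ge\|y\|^2/M_t>0$. The matrix

$$H_t=\tfrac12I+N^{-1}(y-p/2)(y-p/2)^\top$$

satisfies $H_tp=y$, so $p$ minimizes $Q_t$ exactly. Its largest eigenvalue is $(\|y\|^2-\frac12\langle y,p\rangle)/N\le M_t$. Every step that satisfies (11) is therefore available.

*Step 3: the run.* Start at $(\sqrt{c_0}/2,0,0)$ and repeat the three phases below. The coordinate $u$ stays positive and never increases, so $u^2\le c_0/4$ throughout. Write $g=\phi'(u)$.

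*(a) Slow descent.* Use $H_t=M_tI$. From $(u,0,w)$ with $0\le w\le\rho/M_t$, this leads to $(u-g/M_t,0,0)$, and the unit step is accepted because $M_t\ge L$. After at least one such step, stop at a time when $M_t\ge72$ and $M_t\phi(u)\ge c_0$. Such a time exists by (P). Let $\phi_0$ be the value of $\phi(u)$ then. By monotonicity, $M_t\phi_0\ge c_0$ at all later times.

*(b) Transfer.* While $\phi(u)>\phi_0/2$, put

$$\Delta=\phi(u)-\phi(u-g/2),\qquad v^+=\sqrt{v^2+\Delta/4},$$

$$p=(-g/2,\ v^+-v,\ 0),\qquad y=(-g,-v,0).$$

These steps preserve $v\ge0$ and $v^2=(\phi_0-\phi(u))/4$. We have $3g^2/8\le\Delta\le g^2/2$, so $v(v^+-v)\le g^2/16$ and $(v^+-v)^2\le g^2/8$. Consequently

$$\tfrac7{16}g^2\le\langle y,p\rangle\le\tfrac12g^2,\qquad\tfrac12\|p\|^2\le\tfrac3{16}g^2.$$

Convexity gives $g\ge\phi(u)/u$. Hence

$$M_tg^2\ge\frac{M_t\phi(u)}{u^2}\,\phi(u)\ge2\phi(u)\ge8v^2.$$

Thus $\|y\|^2/M_t\le g^2/4$, and (11) holds. The objective decreases by $7\Delta/8\ge21g^2/64$, while $q_t=\langle y,p\rangle/2\le g^2/4$. So the unit step is accepted. The phase is finite because $g$ is bounded away from zero during it.

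*(c) Exit.* Now $\phi(u)\le\phi_0/2$ and $v^2\ge\phi_0/8$. Therefore $g^2\le2\phi(u)\le8v^2$ and $\rho^2\le M_tv^2/8$. For a small $w\in(0,\rho/M_{t+1}]$, take

$$p=(0,-v,w),\qquad y=(-g,-v,-\rho).$$

Then $\|y\|^2/M_t\le v^2/4$ and $\langle y,p\rangle=v^2-\rho w$, so (11) holds for small $w$. The objective decreases by $v^2/2-\rho w$, and $q_t=(v^2-\rho w)/2$. Since $\gamma<1$, the unit step is accepted for small $w$. The new iterate $(u,0,w)$ lies outside $\mathcal M$ and is a valid starting point for phase (a).

Each cycle leaves $\mathcal M$ and at least halves $\phi(u)$. As $F(x^t)$ is decreasing and equals $\phi(u)$ at the end of each phase (a), we get $x^t\to0$. ∎

In part (ii), $Q_t^*\to0$, and exact solutions meet the solver condition of [8] with $\tilde y=z^t$, $\tilde s=0$ and $\Lambda_t=I$. The upper bound in (3) is thus the only hypothesis of Lee's theorem that fails.

## 4 ISQA with BFGS Updates

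We work in the convex setting and start from any $H_0\succ0$. The subproblem solver stops when $q_t>0$ and it has found $r^t\in\partial Q_t(p^t)$ with

$$\max\{\|r^t\|^2,\langle r^t,p^t\rangle\}\le\kappa_tq_t,\qquad0\le\kappa_t\le\kappa.\tag{12}$$

The constant $\kappa$ may be arbitrarily large. If $\kappa_t>0$, proximal gradient applied to $Q_t$ meets (12) after finitely many steps, since its residual tends to zero while its model decrease tends to $|Q_t^*|>0$.

Convexity of $\Psi$ gives $0=Q_t(0)\ge-q_t-\langle r^t,p^t\rangle+b_t/2$. Hence

$$b_t\le2(1+\kappa)q_t,\tag{13}$$

and (7) holds with $\chi(s)=\sqrt{\kappa s}$.

Given a positive multiple $s$ of $p^t$, put $y=\nabla f(x^t+s)-\nabla f(x^t)$. We update

$$H_{t+1}=H_t-\frac{H_tss^\top H_t}{\langle s,H_ts\rangle}+\frac{\hat y\hat y^\top}{\langle\hat y,s\rangle},\tag{14}$$

where $s$ and $\hat y$ are chosen by one of two rules.

- **Standard rule** [15]. Take $s=\alpha_tp^t$ and $\hat y=\lambda_ty+(1-\lambda_t)H_ts$. Here $\lambda_t$ is the largest number in $[0,1]$ with $\langle\hat y,s\rangle\ge\frac15\langle s,H_ts\rangle$. Since $\langle y,s\rangle\ge0$, we have $\lambda_t\ge4/5$.
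- **Modified rule.** If $\alpha_t=1$, use the standard rule. Otherwise take the last rejected step $s=(\alpha_t/\beta)p^t$ and set $\hat y=\big(2E_t(s)/\langle y,s\rangle\big)y$.

If $\alpha_t<1$ and $\sigma=\alpha_t/\beta$, the rejection of $\sigma$ and (5) give $E_t(\sigma p^t)>\sigma(b_t/2+(1-\gamma)q_t)$. By (13),

$$\frac{2E_t(\sigma p^t)}{\sigma^2b_t}\ge\frac{\omega}{\sigma}\ge\omega,\qquad\omega:=1+\frac{1-\gamma}{1+\kappa}>1.\tag{15}$$

Convexity gives $E_t(s)\le\langle y,s\rangle$, so the scaling factor in the modified rule lies in $(0,2]$. Both rules keep $H_t\succ0$, and the BFGS determinant formula reads

$$\det H_{t+1}=\pi_t\det H_t,\qquad\pi_t:=\frac{\langle\hat y,s\rangle}{\langle s,H_ts\rangle}\ge\frac15.\tag{16}$$

These matrices can violate (3). For instance, $n=1$, $f=0$ and $\Psi(x)=x^2/2$ give $H_t=5^{-t}H_0$.

### 4.1 Identification on Convex Problems

For $K\succ0$, define $\tau_t^K:=\langle H_tp^t,K^{-1}H_tp^t\rangle/b_t$. Suppose that the standard rule is used at iteration $t$ and that $\langle y,K^{-1}y\rangle\le\ell\langle y,s\rangle$. The triangle and Cauchy–Schwarz inequalities give

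$$\langle\hat y,K^{-1}\hat y\rangle\le\Big(\lambda_t\sqrt{\ell\langle y,s\rangle}+(1-\lambda_t)\sqrt{\tau_t^K\langle s,H_ts\rangle}\Big)^2\le\big(\lambda_t\ell+(1-\lambda_t)\tau_t^K\big)\langle\hat y,s\rangle.$$

Hence

$$\operatorname{tr}(K^{-1}H_{t+1})\le\operatorname{tr}(K^{-1}H_t)+\lambda_t(\ell-\tau_t^K).\tag{17}$$

By (4), this applies with $K=I$ and $\ell=L$. At a backtracked step of the modified rule, (4) instead gives $\operatorname{tr}H_{t+1}\le\operatorname{tr}H_t-\tau_t^I+2L$. Under either rule, therefore,

$$\operatorname{tr}H_t+\tfrac45\sum_{j<t}\tau_j^I\le\operatorname{tr}H_0+2Lt.\tag{18}$$

We may thus take $M_t=1+\operatorname{tr}H_0+2Lt$. This sequence violates (9) for every $\theta$. However, (18) also shows that $\tau_j^I$ is bounded on average, and this is enough to obtain $M_t\delta_t\to0$.

**Lemma 3.** Assume (12) and either rule. Suppose that $\delta_t$ is nonincreasing and that, for some $a>0$, the iterations with $\alpha_t\ge a$ and $x^{t+1}=x^t+\alpha_tp^t$ have positive lower density. Then $\delta_t=o(1/t)$. If $F$ is $\frac12$-sharp, then $\delta_t\to0$ R-linearly.

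*Proof.* Apply the subgradient inequality for $r^t-\nabla f(x^t)-H_tp^t\in\partial\Psi(z^t)$ at the point $x^t+e^t\in\Omega$. This gives

$$-\delta_t\ge E_t(e^t)-q_t-\tfrac12b_t+\langle r^t-H_tp^t,e^t-p^t\rangle.$$

With (12), we obtain

$$\langle H_tp^t,e^t\rangle\ge\delta_t-q_t+\tfrac12b_t+E_t(e^t)-d_t\sqrt{\kappa_tq_t}-\kappa_tq_t.\tag{19}$$

By (18), the upper density of $\{t:\tau_t^I>\bar\tau\}$ is at most $5L/(2\bar\tau)$. For large $\bar\tau$, the set $\mathcal G$ of iterations that satisfy both the hypothesis and $\tau_t^I\le\bar\tau$ therefore has positive lower density.

For $t\in\mathcal G$, the left side of (19) is at most $d_t\sqrt{\bar\tau b_t}$. Since $E_t\ge0$, (13) yields $\delta_t\le C(q_t+d_t\sqrt{q_t})$ for a constant $C$. Thus $q_t\ge c\,\delta_t\min\{1,\delta_t/d_t^2\}$ for some $c>0$. Also $\delta_t-\delta_{t+1}\ge\gamma aq_t$. Now apply Lemma 2 with $w_t$ the indicator of $\mathcal G$. ∎

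**Theorem 3.** In the convex setting, run Algorithm 1 from any $x^0\in\operatorname{dom}\Psi$ and $H_0\succ0$, with (12) and the modified rule. Then:

(i) The iterations with $\alpha_t=1$ have lower density at least $\log\omega/\log(5\omega)$.

(ii) $F(x^t)-F^*=o(1/t)$.

(iii) Under (8), $x^{t+1}\in\mathcal M$ for all large $t$ with $\alpha_t=1$.

These statements also hold for the variant that updates $H_t$ but keeps $x^{t+1}=x^t$ whenever $\alpha_t<1$. For that variant, (8) implies $x^t\in\mathcal M$ for all large $t$.

*Proof.* Let $N_t$ count the unit steps before iteration $t$. By (15), $\pi_j\ge\omega$ at all remaining steps. Thus (16) and (18) give

$$\omega^{t-N_t}5^{-N_t}\det H_0\le\det H_t\le(\operatorname{tr}H_0+2Lt)^n.$$

Taking logarithms proves (i). Lemma 3 with $a=1$ gives (ii). Since $M_t=O(t)$, we have $M_t\delta_t\to0$, and Corollary 1 gives (iii).

These arguments use only the unit steps and the monotonicity of $\delta_t$, so they also cover the variant. In the variant, every late iterate is the endpoint of a late unit step. ∎

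### 4.2 Unit Steps and Superlinear Convergence

We now assume that

$$f(x)=h(Ax),\qquad\nabla^2h\text{ is everywhere positive definite and locally Lipschitz},\tag{20}$$

where $A$ is an arbitrary matrix. The $\ell_1$-regularized least-squares and logistic regression problems satisfy (20), have bounded solution sets, and are $\frac12$-sharp for every data matrix; see [4].

To measure how much $H\succ0$ underestimates a possibly singular matrix $G\succeq0$, define

$$V(G,H):=\sum_{i=1}^n\max\{1,\mu_i\},$$

where $\mu_i$ are the eigenvalues of $H^{-1}G$. Monotonicity of eigenvalues shows that $G'\preceq cG$ with $c\ge1$ implies $V(G',H)\le cV(G,H)$.

**Lemma 4.** Let $s\neq0$, $g=\langle s,Gs\rangle$ and $b=\langle s,Hs\rangle$. Let $H^+$ be the update (14) of $H$ with $\hat y=\lambda Gs+(1-\lambda)Hs$, where $\lambda\in[0,1]$, $\langle\hat y,s\rangle>0$, and $\lambda=1$ if $g>b$. Then

$$V(G,H^+)\le V(G,H)-\max\{0,g/b-1\}.$$

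*Proof.* Put

$$k=\langle\hat y,s\rangle=\lambda g+(1-\lambda)b,\qquad u=G^{1/2}s,\qquad C=I-\lambda uu^\top/k.$$

Since $\lambda\|u\|^2\le k$, we have $0\preceq C\preceq I$. Let $X=G^{1/2}H^{-1}G^{1/2}-I$, and define $X^+$ in the same way from $H^+$.

Fix $a\in\mathbb R^n$, and put $c=\langle a,u\rangle/k$ and $v=G^{1/2}a-c\hat y$. The inverse BFGS formula gives

$$\langle a,X^+a\rangle=\langle v,H^{-1}v\rangle+c^2k-\|a\|^2.$$

On the other hand, $G^{1/2}Ca=v+c(1-\lambda)Hs$ and $\langle v,s\rangle=0$. Therefore

$$\langle Ca,XCa\rangle=\langle v,H^{-1}v\rangle+c^2(1-\lambda)^2b-\|a\|^2+c^2(2\lambda k-\lambda^2g).$$

Subtracting, we get

$$\langle a,(X^+-CXC)a\rangle=c^2\lambda(1-\lambda)(g-b)\le0.$$

Let $P$ be the positive part of $X$, so that $V(G,H)=n+\operatorname{tr}P$. Since $X^+\preceq CPC$ and $CPC\succeq0$,

$$V(G,H^+)\le n+\operatorname{tr}(CPC)\le V(G,H).$$

If $g>b$, then $C$ is the orthogonal projector onto $u^\perp$. In that case

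$$\operatorname{tr}P-\operatorname{tr}(CPC)=\frac{\langle u,Pu\rangle}{g}\ge\frac{\langle Gs,H^{-1}Gs\rangle}{g}-1\ge\frac gb-1,$$

where the last step is the Cauchy–Schwarz inequality. ∎

**Theorem 4.** In the convex setting, assume (20) and let $F$ be $\frac12$-sharp. Run Algorithm 1 from any $x^0\in\operatorname{dom}\Psi$ and $H_0\succ0$, with (12) and either rule.

(i) We have $\alpha_t=1$ for all large $t$. Under (8), $x^t\in\mathcal M$ for all large $t$.

(ii) If $\kappa_t\to0$, then $x^t$ converges to some $x^*\in\Omega$, and

$$\big(F(x^t)-F^*\big)^{1/t}\to0,\qquad\|x^t-x^*\|^{1/t}\to0.$$

Part (ii) requires neither partial smoothness nor nondegeneracy.

*Proof.* Put $\sigma_t=\min\{1,\alpha_t/\beta\}$ and $I_t=[x^t,x^t+\sigma_tp^t]$. The iterates are bounded, so all segments $I_t$ lie in one bounded set. On its image under $A$, we have $\mu I\preceq\nabla^2h\preceq\mu'I$ for some $\mu,\mu'>0$.

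*Step 1: linear convergence.* For the modified rule, Theorem 3(i) verifies the hypothesis of Lemma 3.

For the standard rule, consider an iteration with $\alpha_t<1$. By (15), $\mu'\|Ap^t\|^2/b_t\ge1/\sigma_t$, and so

$$\pi_t\ge\frac{\mu\|Ap^t\|^2}{b_t}\ge\frac{\mu\beta}{\mu'\alpha_t}.$$

Together with (16), this gives $\pi_t\ge c/\alpha_t$ for all $t$ and some $c>0$. Since $\det H_t=O(t^n)$, we obtain $\sum_{j<t}\log(1/\alpha_j)=O(t)$. For small $a>0$, the set $\{t:\alpha_t\ge a\}$ thus has positive lower density.

Under either rule, Lemma 3 shows that $\delta_t\to0$ R-linearly.

*Step 2: unit steps.* Because $\nabla f$ is constant on $\Omega$ and $\nabla h$ is strictly monotone, $Ax$ takes a single value $w^*$ on $\Omega$. Let $G=A^\top\nabla^2h(w^*)A$.

Both $x^t$ and $x^{t+1}$ are within $O(\sqrt{\delta_t})$ of $\Omega$. Hence $\|Ax-w^*\|=O(\sqrt{\delta_t})$ on $I_t$, and the same holds on $[x^t,x^t+e^t]$. By (20), there is a summable sequence $\epsilon_t\ge0$ such that, for large $t$ and on both segments,

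$$\exp(-\epsilon_t)\,G\preceq\nabla^2f\preceq\exp(\epsilon_t)\,G.\tag{21}$$

Let $G_t$ be the average of $\nabla^2f$ over $[x^t,x^t+s]$, so that $y=G_ts$. At a backtracked step of the modified rule, multiply $G_t$ by $2E_t(s)/\langle y,s\rangle$, so that $\hat y=G_ts$. By (21),

$$\exp(-3\epsilon_t)\,G\preceq G_t\preceq\exp(3\epsilon_t)\,G.$$

Put $g_t=\langle p^t,G_tp^t\rangle$ and $V_t=V(G_t,H_t)$. Lemma 4 gives

$$V_{t+1}\le\exp(3\epsilon_t+3\epsilon_{t+1})\big(V_t-\max\{0,g_t/b_t-1\}\big).$$

Thus $V_t$ is bounded and $\sum_t\max\{0,g_t/b_t-1\}<\infty$. In particular,

$$g_t\le(1+o(1))\,b_t.\tag{22}$$

If $\alpha_t<1$, however, (15) and (21) give $g_t\ge\exp(-4\epsilon_t)\,\omega b_t$. Since $\omega>1$, this can happen only finitely often. As $M_t\delta_t\to0$, Corollary 1 completes the proof of (i).

*Step 3: superlinear convergence of the objective.* Assume $\kappa_t\to0$, and take $t$ large enough that $\alpha_t=1$. Then

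$$q_t\le\delta_t/\gamma,\qquad d_t^2\le\delta_t/\zeta^2,\qquad b_t\le C_0\delta_t,\quad C_0:=2(1+\kappa)/\gamma.$$

By (21) and (22), $E_t(p^t)\le b_t/2+o(\delta_t)$. The equality case of (5) now gives

$$\delta_t-q_t=\delta_{t+1}+\tfrac12b_t-E_t(p^t)\ge\delta_{t+1}-o(\delta_t).$$

Also $E_t(e^t)=\frac12\langle e^t,Ge^t\rangle+o(\delta_t)$ by (21). Substituting into (19), we find

$$2\langle H_tp^t,e^t\rangle\ge b_t+2\delta_{t+1}+\langle e^t,Ge^t\rangle-o(\delta_t).$$

Fix $\varepsilon\in(0,1)$ and let $K=G+\frac12\varepsilon\zeta^2I$. For large $t$,

$$\tau_t^Kb_t=\langle H_tp^t,K^{-1}H_tp^t\rangle\ge2\langle H_tp^t,e^t\rangle-\langle e^t,Ke^t\rangle\ge b_t+2\delta_{t+1}-\varepsilon\delta_t.$$

Write $\varrho_t=\delta_{t+1}/\delta_t\le1$. If $\varrho_t\ge\varepsilon$, the last display gives $\tau_t^K-1\ge\varrho_t/C_0$. If $\varrho_t<\varepsilon$, we use only $\tau_t^K-1\ge-1$.

Since $y=G_ts$ and $G_t\preceq\exp(3\epsilon_t)K$, inequality (17) holds with $\ell=\exp(3\epsilon_t)$. The traces in (17) are nonnegative and $\epsilon_t$ is summable. Hence the partial sums of $\lambda_t(\tau_t^K-1)$ are bounded above.

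Let $J_t$ be the number of $j<t$ with $\varrho_j<\varepsilon$. Using $4/5\le\lambda_j\le1$, we conclude that

$$\sum_{j<t}\varrho_j\le\varepsilon t+\tfrac54C_0J_t+O(1).$$

Fix $\nu\in(0,1)$. If $J_t\ge\nu t$, then $(\delta_t/\delta_0)^{1/t}\le\varepsilon^\nu$. Otherwise, the arithmetic-geometric mean inequality gives $(\delta_t/\delta_0)^{1/t}\le\varepsilon+\frac54C_0\nu+o(1)$. Therefore

$$\limsup_{t\to\infty}\delta_t^{1/t}\le\max\{\varepsilon^\nu,\ \varepsilon+\tfrac54C_0\nu\}.$$

Letting first $\varepsilon\downarrow0$ and then $\nu\downarrow0$ proves $\delta_t^{1/t}\to0$.

*Step 4: convergence of the iterates.* By (16) and (18), the smallest eigenvalue of $H_t$ is at least

$$\frac{\det H_t}{(\operatorname{tr}H_t)^{n-1}}\ge6^{-t}$$

for large $t$. Hence $\|p^t\|^2\le6^tb_t\le C_06^t\delta_t$, and $\|p^t\|^{1/t}\to0$. The steps are therefore summable, the limit $x^*$ lies in $\Omega$, and summing the tail gives $\|x^t-x^*\|^{1/t}\to0$. ∎

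## 5 Conclusions

For identification by ISQA, uniform eigenvalue bounds can be replaced by control of the product of the matrix norm and the model decrease. On convex problems with bounded solution sets, this leads to the exact growth condition (9). Damped BFGS matrices achieve identification in the settings of Theorems 3 and 4, although their a priori bound violates (9).

Our identification results retain the nondegeneracy assumption of [8], and Section 4 concerns full-memory updates. The rate in Theorem 4 counts outer iterations and needs increasing subproblem accuracy. It uses no Hessian evaluations, but it does not replace the running-time result for the Newton-based method ISQA$^+$ of [8].
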